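# Aggregate Feedback Is Preference Feedback: A Direct-Sum Theorem for Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner faces $k$ unrelated bandit problems and observes only the noisy sum of its $k$ losses. We characterize the minimax regret for arbitrary totally bounded loss classes. Suppose that the noise variance dominates the summed squared ranges of the losses and that the sum carries an unknown constant baseline. Then the minimax regret equals, up to universal constants and at the same horizon, the sum of the $k$ minimax regrets under Bradley–Terry preference feedback. There is no logarithmic loss, entropy term, or growth condition. The proof is an exact simulation that runs $k$ given policies through one scalar channel.

With a known baseline, ordinary minimax regrets can fail to add by a polynomial factor. The preference characterization persists for many copies of any class, up to logarithms and the two-armed rate. For coupled problems, $O(\log k)$ noisy sums suffice in expectation to generate all $k$ Gaussian comparisons with their exact joint law. At arbitrary noise levels, the reduction costs a logarithmic factor and an additive entropy term, which cannot be removed.

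## 1 Introduction

What does a learner lose when it is told only the total of several losses? Xu (2026) answers this question for dense top-$k$ bandits. A stopped experiment on $k$ paired signs gives a lower bound of order $k^{3/2}\sqrt T$, and a Hadamard design matches it up to a logarithm. The same paper treats learning from preferences as a separate instance of its framework. We show that the two kinds of feedback are equivalent, for problems with essentially arbitrary structure.

**A direct sum.** Problem $i$ has an unknown loss $f_i$ in a known class $\mathcal F_i$. The learner chooses one action in each problem and sees

$$Y_t=c+\sum_{i=1}^k f_i(A_{t,i})+\sigma\xi_t,\qquad \xi_t\sim N(0,1),$$

where $c$ is an unknown constant. If each loss lies in $[0,1]$ and has its own unit noise, then $\sigma^2=k$. Our main theorem gives

$$\mathfrak R^{\rm agg}(T)\asymp\sum_{i=1}^k\mathfrak R^{\rm pref}(\mathcal F_i,T)\asymp\sum_{i=1}^k\mathfrak R^{\rm num}(\mathcal F_i,T).\tag{1}$$

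Here $\mathfrak R^{\rm pref}$ is the minimax regret of one problem under binary preferences at temperature $\sigma$. The quantity $\mathfrak R^{\rm num}$ is its minimax regret when it has the scalar channel to itself. Thus $k$ learners can share one channel, each losing only a constant factor.

**Why the simulation is exact.** There are two familiar ways to separate the terms of a sum. Orthogonal designs hold a pair of actions in each problem for about $k$ rounds. Example 3.4 shows that this can multiply regret by $\sqrt k$. Random signs let the actions change freely, but they replace Gaussian noise by interference with an unknown, changing law. A guarantee for Gaussian noise says nothing about that law.

We use random signs and cancel the interference exactly. In the Fourier domain it appears as one factor common to all $k$ problems, and one shared Bernoulli factory divides it out. A second construction turns comparisons into numerical observations. It changes the reference action without restarting the simulated policy.

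**The baseline.** A sum cannot separate $(f_1,f_2)$ from $(f_1+u,f_2-u)$. Absolute levels can therefore be lost even when $c$ is known to be zero. We give a class with regret $\widetilde O(T^{2/3})$ whose two-fold sum has regret $\Omega(T)$. Section 4 shows what remains of (1) when $c=0$.

**Coupled problems and small noise.** If the problems share parameters, a policy may need the joint law of all $k$ comparisons. We generate that law exactly from $O(\log k)$ sums. When $\sigma$ is small, we first subtract a learned prediction of the interference. For $k$ copies of a finite class this gives, at every noise level,

$$k\,\mathfrak R^{\rm num}(\mathcal F,T)\le\mathfrak R^{\rm agg}(T)\le C\log(2kT)\bigl\{k\,\mathfrak R^{\rm num}(\mathcal F,T)+k^2\log(2|\mathcal F|)\bigr\}.\tag{2}$$

**Concrete rates.** With $\sigma^2=k$, two-armed components give $\Theta(\min\{kT,k^{3/2}\sqrt T\})$. Lipschitz components in dimension $d$ give $\Theta_d(kT\min\{1,(k/T)^{1/(d+2)}\})$.

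For a bounded convex loss that separates into $k$ blocks of dimension $d$, any single-block bound $\widetilde O(d^\alpha\sqrt T)$ becomes $\widetilde O(kd^\alpha\sqrt T)$. A bound valid for all convex problems in dimension $kd$ cannot beat $(kd)^{4/3}\sqrt T$ at long horizons (Rajaraman and Han, 2026).

### 1.1 Related work

The closest results are the top-$k$ upper bound of Rejwan and Mansour (2020) and the lower bound of Xu (2026). Zimmert and Seldin (2018) handle finite factored bandits and utility-based dueling bandits with one elimination method. Additive kernel and Hölder models are studied by Kandasamy et al. (2015) and Cai and Pu (2022). These works analyze particular classes, and we know of no earlier characterization for arbitrary ones. Adversarial losses behave differently (Cohen et al., 2017).

Ailon et al. (2014) reduce dueling bandits to numerical bandits by restarting in doubling epochs and comparing against actions from the previous epoch. Restarting costs a factor $\log T$ when regret is polylogarithmic. Proposition 3.3 borrows their choice of reference action and removes this factor for translation-invariant policies. Wang et al. (2023) give related reductions for reinforcement-learning algorithms that tolerate small reward errors.

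Simultaneous random signs go back to Spall (1992). Bernoulli factories were developed by Keane and O'Brien (1994) and Nacu and Peres (2005), and Dughmi et al. (2017) used them for black-box reductions. Our Poisson acceptance rules are standard in exact sampling (Beskos and Roberts, 2005). Ben-David and Blais (2020) study simulation between noisy oracles, and Example 3.4 adapts their approximate-index construction. The lower bounds use the embedding method of information complexity (Bar-Yossef et al., 2004).

## 2 Direct sums of repeated decisions

### 2.1 Three feedback models

A problem consists of a standard Borel action set $\mathcal A$ and a class $\mathcal F$ of measurable losses $f:\mathcal A\to[0,1]$. Put

$$\Delta_f(a)=f(a)-\inf f,\qquad \operatorname{osc}f=\sup f-\inf f.$$

The scale $\sigma>0$ and the horizon $T$ are known. Policies may randomize, and the variables $\xi_t$ are independent standard Gaussians. Constants $C,C'$ are universal.

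* **Numerical feedback.** The learner plays $A_t$, pays $\Delta_f(A_t)$, and sees $c+f(A_t)+\sigma\xi_t$.
* **Preference feedback.** The learner plays $(A_t,B_t)$ and pays $\{\Delta_f(A_t)+\Delta_f(B_t)\}/2$. It sees a label in $\{-1,1\}$ with mean $\tanh\{(f(A_t)-f(B_t))/(2\sigma)\}$.
* **Aggregate feedback.** The learner plays $A_t\in\prod_i\mathcal A_i$, pays $\sum_i\Delta_{f_i}(A_{t,i})$, and sees $c+\sum_if_i(A_{t,i})+\sigma\xi_t$.

Write $R_T$ for the total payment and $R_{T,i}$ for the part due to problem $i$. The minimax expected regrets are $\mathfrak R^{\rm num}$, $\mathfrak R^{\rm pref}$, and $\mathfrak R^{\rm agg}$. The suprema range over the losses and over $c\in\mathbb R$, and the aggregate class is $\prod_i\mathcal F_i$. A subscript $0$ means that $c=0$ is known.

Lower bounds on aggregate minimax regret assume that each class is totally bounded in the uniform norm. This is automatic for finite action sets. The reductions between policies need no such assumption.

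Until Section 5.2, upper bounds concern tuples satisfying

$$\sum_{i=1}^k(\operatorname{osc}f_i)^2\le\sigma^2.\tag{3}$$

This holds when $\sigma^2\ge k$. It also holds when the total loss lies in $[0,1]$ and $\sigma=1$.

### 2.2 The direct-sum theorem

**Theorem 2.1 (Direct sum).** *Suppose every tuple in $\prod_i\mathcal F_i$ satisfies (3). For every $T$,*

$$\sum_i\mathfrak R^{\rm num}(\mathcal F_i,T)\le\mathfrak R^{\rm agg}(T)\le C\sum_i\mathfrak R^{\rm pref}(\mathcal F_i,T)\le C'\sum_i\mathfrak R^{\rm num}(\mathcal F_i,T).\tag{4}$$

Call a numerical or aggregate policy *invariant* if it uses its observations only through the differences $Y_t-Y_1$. For such policies the upper bound holds instance by instance, so gap-dependent guarantees also transfer.

**Theorem 2.2 (Sharing one channel).** *Given invariant numerical policies $\pi_1,\dots,\pi_k$, there is an aggregate policy such that, for every tuple satisfying (3), every baseline, and every $i$,*

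$$\mathbb E R_{T,i}\le C\,\mathbb E^{\pi_i}_{f_i}R_T.$$

### 2.3 The lower bound

**Lemma 2.3.** *Restricting to invariant policies changes neither $\mathfrak R^{\rm num}$ nor $\mathfrak R^{\rm agg}$. Moreover, $\mathfrak R^{\rm num}$ is the supremum, over finitely supported priors on $\mathcal F$, of the smallest Bayes regret of an invariant policy.*

*Proof.* Given a policy $\pi$, draw $U$ uniformly from $[-M,M]$ and feed $\pi$ the values $U+Y_t-Y_1$. The resulting policy is invariant. The baseline seen by $\pi$ is $U-f(A_1)-\sigma\xi_1$.

Conditionally on the noise and the policy's random seed, this baseline is a translate of $U$. The run is therefore within total variation $(1+\sigma)/(2M)$ of a run with an independent uniform baseline. For aggregate feedback the bound is $(k+\sigma)/(2M)$. Regret is bounded, so letting $M\to\infty$ proves the first claim.

On a finite class, the risk vectors of randomized invariant policies form a convex set, and the finite-dimensional minimax theorem gives the second claim. If $\|f-g\|_\infty\le\epsilon$, then under every policy

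$$\operatorname{TV}(\mathbb P_f,\mathbb P_g)\le\frac{\epsilon\sqrt T}{2\sigma},\qquad |R_T(f)-R_T(g)|\le2\epsilon T.\tag{5}$$

The first bound follows from the chain rule and Pinsker's inequality, and the second holds for every action sequence. Passing to finer finite nets completes the proof. □

*Proof of the first inequality in (4).* Fix an invariant aggregate policy and finitely supported priors $Q_1,\dots,Q_k$. A learner facing problem $i$ alone can draw $f_j\sim Q_j$ for $j\ne i$, add $\sum_{j\ne i}f_j(A_{t,j})$ to each observation, and run the aggregate policy. This defines an invariant numerical policy. Its Bayes regret under $Q_i$ equals $\mathbb ER_{T,i}$ under the product prior. Sum over $i$, optimize the priors, and apply Lemma 2.3. □

The same argument without invariance gives

$$\sum_i\mathfrak R^{\rm num}_0(\mathcal F_i,T)\le\mathfrak R_0^{\rm agg}(T).\tag{6}$$

## 3 Exact simulation of feedback

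We will answer each comparison requested by a virtual policy using a random number of real rounds. There is always at least one such round, and these rounds use only the two requested actions.

Suppose each answer has the correct conditional law and takes at most $C$ rounds in conditional expectation. Each real round costs at most twice the gap of the requested pair. Completing $T$ virtual queries takes at least $T$ real rounds. Hence the expected real regret at time $T$ is at most $2C$ times the expected virtual regret. We use this accounting throughout.

### 3.1 Coins and Gaussian comparisons

A *coin* is a random variable in $\{-1,1\}$. We use the following theorem of Nacu and Peres (2005).

> Let $I\subset(-1,1)$ be a closed interval and let $g:I\to(-1,1)$ be real analytic. There is a procedure that turns independent coins of unknown mean $x\in I$ into a coin of mean exactly $g(x)$. The number $N$ of coins used has exponential tails.

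The tail bound can be taken uniform on $I$. Indeed, $\{N>n\}$ depends on $n$ coins, and their likelihood ratio between sufficiently close means is at most $(1+\epsilon)^n$. Compactness then applies. We use only finitely many fixed functions $g$, so all resulting constants are universal.

**Lemma 3.1 (Changing the link).** *Fix a real analytic $\psi:[-1,1]\to(-1,1)$ with $\psi'>0$, and let $\delta\in[-1,1]$ be unknown. Each of the following sources generates each of the others exactly, using $O_\psi(1)$ samples in expectation: coins of mean $\psi(\delta)$, coins of mean $\delta/2$, draws from $N(\delta,1)$, and draws from $N(\delta,2)$.*

*Proof.* The inverse of $\psi$ is real analytic, so the cited theorem converts between the two coins. The sign of either Gaussian is a coin of the first kind.

It remains to generate a Gaussian from coins of mean $\mu=\delta/2$. Propose $y$ with density proportional to $e^{-y^2/2+|y|}$. Toss a $\mathrm{Poisson}(2|y|)$ number of coins, and accept if all equal $\operatorname{sign}y$. Given $y$, the acceptance probability is $e^{-|y|+\mu y}$. An accepted proposal therefore has law $N(\mu,1)$.

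The overall acceptance probability is at least $1/(2\sqrt e)$, and each proposal uses $O(1)$ coins in expectation. Half the sum of four accepted proposals has law $N(\delta,1)$. Adding independent noise gives $N(\delta,2)$. □

A *Gaussian comparison* of $(a,b)$ is a draw from $N(f(a)-f(b),\sigma^2)$, charged like a preference query. If $\operatorname{osc}f\le\sigma$, the lemma shows that Gaussian comparisons and preferences simulate each other at constant cost.

### 3.2 From one sum to many preferences

Suppose problem $i$ holds a pair $(a_i,b_i)$, and put

$$\delta_i=\frac{f_i(a_i)-f_i(b_i)}{\sigma}.$$

Condition (3) gives $\|\delta\|_2\le1$.

A *signed query* $s\in\{-1,0,1\}^k$ uses two aggregate rounds. Problem $i$ plays $a_i$ and then $b_i$ if $s_i=1$, the reverse order if $s_i=-1$, and $a_i$ twice if $s_i=0$. The difference of the two observations, divided by $\sigma$, is

$$Z=\langle s,\delta\rangle+N(0,2).\tag{7}$$

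The query is *uniform* if $s$ is uniform on $\{-1,1\}^k$.

**Proposition 3.2 (Cancelling the interference).** *Given preference policies $\pi_1,\dots,\pi_k$, there is an aggregate policy with $\mathbb ER_{T,i}\le C\,\mathbb E_{f_i}^{\pi_i}R_T$ for every $i$ and every tuple satisfying (3).*

*Proof.* For a uniform query, independence of the signs gives

$$\mathbb E\cos Z=e^{-1}\prod_j\cos\delta_j=:\kappa,\qquad \mathbb E[s_i\sin Z]=e^{-1}\sin\delta_i\prod_{j\ne i}\cos\delta_j=\kappa\tan\delta_i.\tag{8}$$

The factor $\kappa$ is unknown, but it is the same for every $i$. Since $\cos x\ge e^{-x^2}$ on $[-1,1]$, it lies in $[e^{-2},e^{-1}]$.

Divide time into *slots*, with all pairs held fixed within a slot. Each slot has three steps.

1. Use uniform queries to draw coins of conditional mean $\cos Z$, and hence of mean $\kappa$. Apply the Nacu–Peres procedure to obtain one coin $G$ of mean $1/(10\kappa)\in(0,3/4)$.
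2. Make a fresh uniform query $(s,Z)$, and draw a coin $H$ of conditional mean $\sin Z$.
3. Give problem $i$ the coin $X_i=GHs_i$.

Conditionally on everything before the slot, its expected length is at most $C$, and (8) gives

$$\mathbb E[X_i\mid\text{past}]=\tfrac1{10}\tan\delta_i.\tag{9}$$

The right side does not involve the other problems. A coin's law is determined by its mean. So, while problem $i$ keeps its pair, it receives independent coins with the mean in (9), however the other problems change their pairs.

Problem $i$ feeds these coins to Lemma 3.1 until it obtains a label of mean $\tanh(\delta_i/2)$. It passes the label to $\pi_i$ and takes up the next requested pair in the next slot. It never waits for another problem to finish a label. After $T$ labels it holds an arbitrary pair.

The transcript of $\pi_i$ thus has exactly its law under preference feedback. Whether a slot belongs to a given virtual query is decided before the slot begins. Each query uses $O(1)$ slots in conditional expectation, and therefore $O(1)$ rounds. The accounting above gives the bound. Transcripts of different problems may be dependent, but the bound uses only their marginal laws. □

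The protocol is decentralized. Problem $i$ needs only its own state, the public observations, and shared random bits.

### 3.3 From preferences to numbers

Comparing every action with one fixed reference produces numerical feedback, but pays the gap of that reference forever. Changing the reference requires estimating the difference between the old and new references, and this estimate contaminates all later observations. The next proof shows that, up to a common shift, the contamination has bounded covariance and can be completed to white noise.

**Proposition 3.3 (Changing the reference exactly).** *For every invariant numerical policy $\pi$ and every $\sigma>0$, some policy using Gaussian comparisons has expected regret at most $52\,\mathbb E_f^\pi R_T$ for every $f$.*

*Proof.* Let $A_1,\dots,A_T$ be the virtual actions. Epoch $j$ consists of the times $2^j\le t<2^{j+1}$, for $0\le j\le J=\lfloor\log_2T\rfloor$. Set $b_0=A_1$. For $j\ge1$, let $b_j$ be the action at an independent uniform time in epoch $j-1$.

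At the start of epoch $j\ge1$, average $12\cdot2^j$ comparisons of $(b_j,b_{j-1})$ to obtain

$$D_j=f(b_j)-f(b_{j-1})+e_j,\qquad e_j\sim N\bigl(0,\sigma^2/(12\cdot2^j)\bigr).$$

At time $t$ in epoch $j$, average two comparisons of $(A_t,b_j)$ to obtain

$$V_t=f(A_t)-f(b_j)+\eta_t,\qquad \eta_t\sim N(0,\sigma^2/2).$$

The schedule is deterministic, so all the errors $e_j,\eta_t$ are independent.

Let $u_l\in\mathbb R^T$ be the indicator of $\{t<2^l\}$. The covariance of $\sum_{l=1}^Je_lu_l$ is

$$\Gamma=\frac{\sigma^2}{12}\sum_{l=1}^J2^{-l}u_lu_l^\top.$$

The Gram matrix of the vectors $2^{-l/2}u_l$ has nonnegative entries bounded by $2^{-|l-m|/2}$. Its row sums are less than $6$, so $\Gamma\preceq\sigma^2I/2$. Before play begins, draw an independent vector $\zeta\sim N(0,\sigma^2I/2-\Gamma)$.

At time $t$ in epoch $j$, give $\pi$ the observation

$$\widetilde Y_t=V_t+\sum_{l=1}^jD_l+\zeta_t.$$

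The reference losses telescope, so

$$\widetilde Y_t=f(A_t)+w_t+\Bigl(\sum_{l=1}^Je_l-f(A_1)\Bigr),\qquad w=\eta-\sum_{l=1}^Je_lu_l+\zeta\sim N(0,\sigma^2I).$$

The term in parentheses does not depend on $t$. By invariance, $\pi$ takes exactly the actions it would take with noise vector $w$. These actions therefore have the correct law, and they are independent of the uniform times used to select the references.

Let $\rho_j$ be the expected virtual regret in epoch $j$. For $j\ge1$ we have $\mathbb E\Delta_f(b_j)=2^{1-j}\rho_{j-1}$. The reference $b_j$ appears in at most $38\cdot2^j$ comparisons, each charging half its gap. It contributes at most $38\rho_{j-1}$.

The reference $b_0$ contributes at most $13\rho_0$, and the actions $A_t$ contribute $\sum_j\rho_j$. The total is at most $52\sum_j\rho_j$. □

*Proof of Theorems 2.1 and 2.2.* Proposition 3.2 gives the second inequality in (4). Lemma 2.3, Proposition 3.3, and Lemma 3.1 give the third. Composing the three simulations gives Theorem 2.2. □

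**Example 3.4 (Orthogonal blocks can lose $\sqrt k$).** Let $k$ be large, and set

$$\sigma^2=k,\qquad m=\lceil10^4k\log k\rceil,\qquad \theta=\frac m{16\sqrt k},\qquad T=k\lfloor\theta/4\rfloor.$$

Each problem hides a vector $x\in\{-1,1\}^m$. It has a reference action of loss $3/4$, probes $j\in[m]$ of loss $3/4+x_j/4$, and answers $z\in\{-1,1\}^m$. An answer has loss zero if $\langle z,x\rangle\ge\theta$, and loss one otherwise.

An invariant policy plays each probe followed by the reference and sets $z_j$ to the sign of the difference. It then commits to $z$. Since $\mathbb Ez_jx_j\ge1/(8\sqrt k)$, Hoeffding's inequality bounds its failure probability by $e^{-\theta^2/(2m)}\le k^{-19}$. Theorem 2.2 gives aggregate regret $O(k^2\log k)$.

A policy that holds each pair for at least $k$ rounds plays at most $\theta/2$ distinct actions in each problem. Draw the hidden vectors independently and uniformly, and reveal the exact loss of every action played. Consider the run in which all answers are reported to lose. It agrees with the true run in a given problem until that problem's first winning answer.

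The probed coordinates contribute at most $\theta/2$ to any inner product. Each answer therefore wins with probability at most $e^{-\theta^2/(8m)}\le k^{-4}$. With probability at least $1/2$, no answer in that problem wins. The aggregate regret is at least $kT/4=\Omega(k^{5/2}\log k)$.

## 4 A known baseline

Inequality (6) has no general converse.

**Example 4.1 (Ordinary regrets do not add).** Let $\sigma=1$. Divide $J^3$ actions into $J$ equal groups. If the optimal action $j$ belongs to group $g\in[J]$, put

$$f_j(a)=\frac g{2J}+\frac12\mathbf 1\{a\ne j\}.$$

Take $T=\lfloor J^3/4\rfloor$. A learner facing one copy can find $g$ from the median estimated loss of three actions, and then search that group. Its regret is $O(J^2\log T)=O(T^{2/3}\log T)$.

For two copies, draw $g_1$ uniformly, set $g_2=J+1-g_1$, and draw each optimal action uniformly from its group. Until an optimal action is played, the observations have a law that does not depend on the instance. Each optimal action is marginally uniform. With probability at least $1-2T/J^3\ge1/2$, neither is played. Hence $\mathfrak R_0^{\rm agg}(T)\ge T/2$.

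The preference value remains the right quantity when there are many copies.

**Theorem 4.2 (Known baseline, arbitrary class).** *Consider $k$ copies of a totally bounded class $\mathcal F$, with $\sigma^2\ge k\ge C\log(2T)$. Then*

$$k\left\{\frac{\mathfrak R^{\rm pref}(\mathcal F,T)}{C\log^2(2T)}-\sigma\sqrt T\right\}\le\mathfrak R_0^{\rm agg}(T)\le Ck\,\mathfrak R^{\rm pref}(\mathcal F,T).$$

The proof is in Appendix A. It shows that knowing the baseline supplies only $O(\log T)$ nats, which the problems must share.

For standard classes, absolute levels carry little useful information. Call $\mathcal F$ *recenterable* if $(f+u)/2\in\mathcal F$ whenever $f\in\mathcal F$ and $u\in[0,1]$.

**Corollary 4.3 (Recenterable classes).** *If every $\mathcal F_i$ is recenterable, there is an aggregate policy whose expected regret, on every tuple satisfying (3) and for every baseline, is at most*

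$$C\sum_{i=1}^k\ \sum_{j\ge0:\,2^j\le T}\mathfrak R_0^{\rm num}(\mathcal F_i,2^j)+\epsilon,\tag{10}$$

*where $\epsilon>0$ is arbitrary.*

*Proof.* Use the restarting scheme of Ailon et al. (2014). In epoch $j\ge1$, choose the reference $b$ uniformly from the previous epoch's virtual actions. The function $(f+1-f(b))/2$ belongs to the class. A Gaussian comparison against $b$, rescaled and supplemented with independent noise, is an ordinary observation of this function.

Run a nearly minimax policy for this function for $2^j$ steps. Its actions have regret under $f$ at most $2\mathfrak R_0^{\rm num}(\mathcal F,2^j)$, up to arbitrarily small slack. The total expected gap of the reference is at most twice the corresponding quantity for the previous epoch. In epoch zero, compare the action of a one-round policy with itself. Now apply Lemma 3.1 and Proposition 3.2. □

For polynomial rates, the inner sum in (10) is dominated by its last term, and (6) matches it.

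**Finite action sets.** With $K\ge2$ arms and $\sigma\ge1$, the ordinary minimax regret is $\Theta(\min\{T,\sigma\sqrt{KT}\})$ (Lattimore and Szepesvári, 2020, Chapters 9 and 15). For $\sigma^2=k$, this gives

$$\mathfrak R_0^{\rm agg}(T)\asymp\sum_i\min\{T,\sqrt{kK_iT}\}.$$

**Lipschitz losses.** For $1$-Lipschitz losses on $[0,1]^d$, the same bounds applied to a grid and to disjoint bumps give $\Theta_d(T\min\{1,(\sigma^2/T)^{1/(d+2)}\})$. Setting $\sigma^2=k$ and multiplying by $k$ gives the rate in the introduction.

**Separable convex losses.** Let $F(x)=\sum_iF_i(x_i)$ take values in $[0,1]$, with each $F_i$ convex and with unit noise. Subtract the infimum of each $F_i$ and absorb it into the baseline. Then (3) holds and the component classes are recenterable. For Euclidean-ball blocks of dimensions $d_i$, the bound of Fokkema et al. (2024) gives regret $\widetilde O(\sum_id_i^{3/2}\sqrt T)$, apart from its lower-order terms. Any better single-block bound transfers in the same way.

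## 5 Coupled problems

We now allow an arbitrary class of tuples $(f_1,\dots,f_k)$. A *vector comparison* of joint actions $a,b$ reveals

$$\bigl(f_i(a_i)-f_i(b_i)+\sigma\xi_i\bigr)_{i\le k},$$

with independent noises, and charges the average total gap of $a$ and $b$. A policy may combine the coordinates in any way. The marginal simulation of Proposition 3.2 is then insufficient.

### 5.1 Generating the joint law

**Theorem 5.1 (A Gaussian vector from logarithmically many sums).** *There is a procedure that, for every unknown $\delta$ with $\|\delta\|_2\le1$, outputs an exact draw from $N(\delta,I_k)$ using at most $C\log(2k)$ signed queries in expectation. Consequently, under (3), any policy using vector comparisons can be run with aggregate feedback, with its expected regret multiplied by at most $C\log(2k)$.*

*Proof.* We first simulate queries with real weights. We then combine a few queries in Gaussian directions.

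*Real weights.* Fix $y\in\mathbb R^k$. Put $B=\max\{1,\|y\|_\infty\}$ and $J=\lceil\log_2(kB)\rceil$. Binary expansion gives

$$y=B\sum_{j=1}^J2^{-j}s_j+y',\qquad s_j\in\{-1,0,1\}^k,\quad\|y'\|_1\le1.$$

Average $\lceil4B^22^{-j}\rceil$ repetitions of query $s_j$, and combine the averages with weights $B2^{-j}$. The result is Gaussian with mean $\langle y-y',\delta\rangle$ and known variance at most $1/2$. This uses at most $4B^2+J$ queries.

For the remainder, select coordinate $i$ with probability $|y_i'|$. Use queries supported on that coordinate and Lemma 3.1 to generate a coin of mean $\operatorname{sign}(y_i')\delta_i/2$. With the remaining probability, use a fair coin. The resulting coin has mean $\langle y',\delta\rangle/2$, and $|\langle y',\delta\rangle|\le1$.

Two further applications of Lemma 3.1, averaged, give $N(\langle y',\delta\rangle,1/2)$ at constant expected cost. Add the two parts and enough independent noise to bring the variance to one. We have generated $N(\langle y,\delta\rangle,1)$ with $O(\|y\|_\infty^2+\log(2k))$ expected queries.

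*Gaussian directions.* We can therefore generate independent pairs

$$y_j\sim N(0,I_k),\qquad Z_j=\langle y_j,\delta\rangle+N(0,1),$$

at expected cost $O(\log(2k))$ each. Put $v=1+\|\delta\|_2^2\in[1,2]$. Gaussian regression gives

$$Z_j\sim N(0,v),\qquad y_j=\frac{Z_j}{v}\delta+r_j,\qquad r_j\sim N\Bigl(0,I-\frac{\delta\delta^\top}{v}\Bigr),\tag{11}$$

where the $r_j$ are independent of each other and of all the $Z_j$.

*A scalar target.* We next generate $W\sim N(v,v)$. Coins of mean $\mathbb E\cos Z_j=e^{-v/2}$ are available. By the Nacu–Peres theorem, they yield Bernoulli trials with success probability $p=1/v-1/4\in[1/4,3/4]$.

Propose $W\sim N(4,4)$, and accept if a $\mathrm{Poisson}(W^2/2)$ number of trials all fail. The accepted density is proportional to

$$e^{W-W^2/8}e^{-pW^2/2}=e^{W-W^2/(2v)},$$

as required. The acceptance probability is bounded below by a universal constant, so this step uses $O(1)$ pairs in expectation.

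*The output.* Draw fresh pairs until their number $m$ satisfies $m\ge2$ and $\sum_{j\le m}Z_j^2\ge W^2$. Each $Z_j^2$ exceeds one with probability at least $1/4$, so $\mathbb Em=O(1)$.

Using only $W$ and these $Z_j$, choose a unit vector $\alpha\in\mathbb R^m$ with $\sum_j\alpha_jZ_j=W$. Output

$$\sum_{j\le m}\alpha_jy_j=\frac Wv\delta+\sum_{j\le m}\alpha_jr_j.$$

Given $W$ and the $Z_j$, the last sum has law $N(0,I-\delta\delta^\top/v)$. It is therefore independent of $W$. The first term has law $N(\delta,\delta\delta^\top/v)$, so the output has law $N(\delta,I)$.

Wald's identity bounds the total expected cost. Multiplying the output by $\sigma$ gives a vector comparison. □

The construction plays only coordinatewise mixtures of $a$ and $b$. It therefore also applies to constrained action sets containing those mixtures. For example, two top-$k$ actions can be compared along any matching of their non-shared arms.

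### 5.2 Arbitrary noise levels

We now drop (3). Let $D\le k$ bound $\sum_i\operatorname{osc}f_i$ over the class. Let $N$ be the size of a $\sigma$-net of the class in the pseudometric

$$d(f,g)=\Bigl(\sum_i\{\operatorname{osc}(f_i-g_i)\}^2\Bigr)^{1/2}.$$

**Theorem 5.2 (Small noise).** *For every $\sigma>0$ and every policy $\pi$ using vector comparisons, there is an aggregate policy such that, for every tuple in the class,*

$$\mathbb ER_T\le C\log(2kT)\bigl\{\mathbb E^\pi R_T+D\log(2N)\bigr\}.$$

The proof is in Appendix B. For a product class, take $\pi$ to run the policies of Proposition 3.3 in parallel. The lower bound in Section 2.3 did not use (3), so (2) follows.

The additive term in (2) is necessary up to logarithms. Take $\sigma=1$ and independent two-armed problems with losses $(0,1)$ or $(1,0)$, each equally likely. Each problem alone has regret $O(\log(2T))$. One aggregate observation carries at most $\log(2k)$ nats.

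During the first $k/(20\log(2k))$ rounds, the average information about one problem is thus at most $1/20$. By Pinsker's inequality, at least a third of the chosen arms are wrong in expectation. Once $T$ exceeds this length, the aggregate regret is $\Omega(k^2/\log(2k))$.

## 6 Discussion

Under (3) and with an unknown baseline, aggregation has two statistical effects. Each problem faces the noise of the whole sum, and each loses access to its absolute level. Theorem 2.1 shows that every other effect costs only a constant. A rate for one preference problem thus determines the rate for its aggregate versions, and conversely.

We do not know whether the factor $\log(2k)$ is necessary for regret in coupled classes, or whether the multiplicative logarithms in Theorems 4.2 and 5.2 can be removed. The simulations also require that a comparison can be repeated. This holds for macro-actions observed through their mean values with Gaussian noise. It fails for the return of a particular random trajectory, so trajectory-dependent rewards need a further idea.

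## A The value of a known baseline

*Proof of Theorem 4.2.* The upper bound follows from Theorem 2.1. For the lower bound, fix a known-baseline aggregate policy with worst-case regret at most $k\rho$. We show that

$$\mathfrak R^{\rm num}(\mathcal F,T)\le C\log^2(2T)\,(\rho+\sigma\sqrt T).\tag{12}$$

Theorem 2.1 then allows $\mathfrak R^{\rm pref}$ on the left.

*Separating the channels.* Fix a finitely supported prior $Q$, and draw the losses independently from it. Set $m=\lceil C_0\log(2T)\rceil\le k$, with $C_0$ a large constant. Some $m$ problems have average Bayes regret at most $\rho$. Absorb the other problems into the policy's random seed.

Give each selected problem an independent baseline $c_i\sim N(0,M^2)$, where $M=200\sigma$, and its own observations

$$O_{t,i}=c_i+f_i(A_{t,i})+\frac{\sigma}{\sqrt m}\xi_{t,i}.$$

Before play, reveal $S=\sum_ic_i+\tau\zeta$, where $\tau=\sigma/(100\sqrt T)$ and $\zeta$ is an independent standard Gaussian. Feed the aggregate policy $\sum_iO_{t,i}-S$. This is aggregate feedback with baseline $-\tau\zeta$. As in (5), the run is within total variation $0.005$ of a run with baseline zero. Markov's inequality gives

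$$\frac1m\sum_i\mathbb P(R_{T,i}>100\rho)\le0.015.\tag{13}$$

Put $\omega_i=(f_i,c_i)$. For large $C_0$,

$$I(\omega;S)=\tfrac12\log(1+mM^2/\tau^2)\le m/1000.$$

*Extracting one policy.* Let $H_t$ be the full history, including $S$ and the seed. Let $H_{t,i}$ contain only the actions and observations of problem $i$. The conditional laws of $A_{t,i}$ given $H_{t-1,i}$ define a policy for that problem alone.

Let $P_i'$ be the law of $(\omega_i,H_{T,i})$ under this policy, and let $P_i$ be its law in the joint run. The chain rule gives

$$D_{\rm KL}(P_i\|P_i')=\sum_tI(\omega_i;A_{t,i}\mid H_{t-1,i})=I(\omega_i;H_{T,i})-\sum_tJ_{t,i},$$

where $J_{t,i}=I(\omega_i;O_{t,i}\mid H_{t-1,i},A_{t,i})$. Since the $\omega_i$ are independent,

$$\sum_iI(\omega_i;H_{T,i})\le I(\omega;H_T)=I(\omega;S)+\sum_tI(\omega;O_t\mid H_{t-1}).$$

The observation noises are independent. Differential entropy is subadditive and decreases under conditioning, so $I(\omega;O_t\mid H_{t-1})\le\sum_iJ_{t,i}$. All these quantities are finite because the observations have finite variance. Therefore

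$$\sum_iD_{\rm KL}(P_i\|P_i')\le I(\omega;S)\le m/1000.$$

By Pinsker's inequality, the average total variation is at most $0.023$. Together with (13), this shows that some extracted policy has regret above $100\rho$ with probability at most $0.038$.

Make that policy invariant as in Lemma 2.3, now using $U\sim N(0,M^2)$. Since $\sigma\ge1$, this changes the law by at most $(1+\sigma)/(\sqrt{2\pi}M)\le0.004$. Thus every finitely supported prior admits an invariant policy, at noise level $\sigma/\sqrt m$, with failure probability below $0.05$.

Apply the minimax theorem to this failure probability on a fine net, and use (5) at this noise level. We obtain one invariant policy satisfying

$$\mathbb P_f(R_T\le\rho')\ge\tfrac12\quad\text{for every }f\in\mathcal F,\qquad \rho'=100\rho+1.$$

*From probability to expectation.* We use elimination among base policies, as in Pacchiano et al. (2020). Run $n=\lceil\log_2(2T)\rceil$ independent copies in turn, averaging $m$ real observations for each virtual one. Put

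$$\beta=\sigma\sqrt{2T\log(4nT)/m}\le C\sigma\sqrt T.$$

After each pass, remove any copy whose cumulative observed loss exceeds that of another active copy by more than $\rho'+2\beta$. The baseline cancels in this test.

Define a complete $T$-step run for every copy, whether or not it is removed. With probability at least $1-1/T$, some complete run has regret at most $\rho'$, and all partial sums of all copies' noises have magnitude at most $\beta$.

On this event the good copy is never removed. Every copy then incurs virtual regret at most $2\rho'+4\beta+1$ while active. The expected real regret is at most $mn(2\rho'+4\beta+1)+1$, which proves (12). □

## B Learning the interference

*Proof of Theorem 5.2.* For a uniform sign vector $s$, let $X=\langle s,e\rangle+N(0,2)$. Then $\mathbb EX^2=\|e\|_2^2+2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Chebyshev and Paley–Zygmund inequalities give

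$$\mathbb P(|X|>u)\le\frac{\|e\|_2^2+2}{u^2},\qquad \mathbb P(|X|>\|e\|_2/2)\ge\frac3{16}.\tag{14}$$

Keep weights on the net, initially equal, and update them by weighted majority (Littlestone and Warmuth, 1994). For the current virtual comparison, let $\delta$ be the true normalized difference vector, and let $\delta^g$ be the vector predicted by net point $g$. One fixed net point $g^\star$ satisfies $\|\delta^{g^\star}-\delta\|_2\le1$ for every comparison.

Answer the comparison as follows.

1. Choose a net point $h$ maximizing the weight of $\{g:\|\delta^g-\delta^h\|_2\le60\}$. Write $e=\delta-\delta^h$.
2. Make $\lceil C\log(2T)\rceil$ uniform queries. The test *passes* if at most a tenth of the residuals $Z-\langle s,\delta^h\rangle$ exceed $600$ in absolute value.
3. If the test passes, apply Theorem 5.1 to $e/1200$. Its signed queries are obtained by dividing residuals by $1200$ and adding independent noise to restore variance two. Average $1200^2$ outputs, multiply by $1200$, and add $\delta^h$. Return $\sigma$ times the result.
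4. If the test fails, make one fresh uniform query. Halve the weight of every $g$ with $|Z-\langle s,\delta^g\rangle|>15$, and return to step 1.

By (14) and Hoeffding's inequality, the test passes when $\|e\|_2\le90$ and fails when $\|e\|_2>1200$, in each case except with probability $(2T)^{-2}$.

Consider an ideal run in which these two errors are corrected. The real and ideal runs agree for $T$ rounds except with probability at most $1/T$. Their expected regrets therefore differ by at most $D$, and it suffices to bound the ideal run.

In the ideal run, every passed test produces an exact vector comparison. The test and the simulation use $O(\log(2kT))$ rounds in conditional expectation. Their total expected regret is at most $C\log(2kT)\,\mathbb E^\pi R_T$.

At a failed test, $\|e\|_2>90$. The points $g$ with $\|\delta^g-\delta\|_2\le30$ then carry at most half the weight. Otherwise, the ball chosen in step 1 would also carry more than half the weight. The two sets would intersect, forcing $\|e\|_2\le90$.

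By (14), each remaining point is penalized with probability at least $3/16$. The expected fraction of weight removed is therefore at least $3/64$, so the logarithm of the total weight falls by at least $3/64$ in conditional expectation. The point $g^\star$ is penalized with probability at most $1/75$.

At each failed test, the logarithm of the normalized weight of $g^\star$ thus increases in conditional expectation by at least

$$\frac3{64}-\frac{\log2}{75}\ge\frac1{32}.$$

This logarithm starts at $-\log N$ and never exceeds zero. The expected number of failed tests is at most $32\log N$. Each costs at most $CD\log(2T)$ regret, which completes the proof. □
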